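\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\KL}{D_{\rm KL}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The Detection Delay of Data-Adaptive Symmetric CUSUM:\\
A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Data-Adaptive Symmetric CUSUM (DAS-CUSUM) detects changes in the mean and
variance of a Gaussian stream using a look-ahead window of length $w$. The main
theorem of Ahad, Davenport, and Xie gives its expected detection delay in terms
of $w$, a tuning parameter $\delta$, and the average run length $\gamma$. We show
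that the theorem is false as printed, so it cannot be proved at that strength,
and we give a short proof of a corrected version. For $\delta$ bounded away from
zero, the ratio of the delay to the formula tends to one if $\log\gamma=o(w)$.
This condition is necessary for every fixed $\delta>1/2$ and for the recommended
$\delta$. The leading term in $\log\gamma$ is itself correct in a regime where
$\delta\to0$, and also when $\gamma$ is only the nominal level used to set the
threshold. The proof writes the increment as an inner product, which removes the
need for Gaussian integrals, the delta method, and CUSUM asymptotics.
\end{abstract}

\section{Introduction}

A sequential change detector reads observations $x_1,x_2,\ldots$ and stops when
their distribution appears to have changed. It is judged by its average run
length (ARL), the mean time to a false alarm, and by its expected detection
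delay (EDD). For CUSUM \cite{page}, the delay at a large ARL is inversely
proportional to a Kullback--Leibler (KL) divergence \cite{lorden}, so it depends
on the direction of the change.

Ahad, Davenport, and Xie \cite{adx} designed DAS-CUSUM to remove this
dependence. Their Theorem 5.1 expresses the EDD through the symmetric KL
divergence when the window and the ARL are both large. It does not say how the
two should grow together, and the answer turns out to depend on this. In this
paper we prove the formula under explicit conditions, and we show that it fails
without them.

Section \ref{sec:related} discusses earlier work and the sources of our tools.
Section \ref{sec:problem} defines the procedure and states the claim of
\cite{adx}. Section \ref{sec:increment} rewrites the increment. Section
\ref{sec:results} states and proves the results, using three lemmas whose proofs
are in the Appendix.

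\section{Related work}\label{sec:related}

The only derivation of the formula known to us is the one in \cite{adx}; we refer
throughout to the arXiv version. It follows a method of Xie, Moustakides, and
Xie \cite{subspace}: solve $\E_0e^{\delta s_t}=1$ for the increment $s_t$, regard
$\delta s_t$ as a log-likelihood ratio, and apply the formulas for CUSUM with
independent increments. The closest analysis that accounts for overlapping
windows is that of the window-limited CUSUM \cite{wl}. There the window lies in
the past and the increment is a conditional log-likelihood ratio. DAS-CUSUM has
neither property.

Our tools are classical. Splitting a dependent sum into independent residue
classes goes back to Hoeffding \cite{hoeffding}. Combining an exponential
martingale with H\"older's inequality is standard in the study of moderate
deviations; see, for example, \cite{fanshao}. Our counterexample uses a change
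of measure in the manner of Lai's lower bounds on detection delay \cite{lai}.

\section{Problem statement}\label{sec:problem}

Let $f_\theta$ be the normal density with parameter $\theta=(\mu,\sigma^2)$, and
fix $\theta_0\ne\theta_1$. Under $\P_i$, with expectation $\E_i$, the
observations are i.i.d.\ with density $f_{\theta_i}$. The window estimate
$\hat\theta_t=(m_t,V_t)$ is
\[
m_t=\frac1w\sum_{i=t+1}^{t+w}x_i,\qquad
V_t=\frac1w\sum_{i=t+1}^{t+w}(x_i-m_t)^2 .
\]
Given $0<\delta<\sqrt w$ (called $\delta_0$ in \cite{adx}), DAS-CUSUM starts
from $S_0=0$ and computes
\[
S_t=S_{t-1}^++s_t,\qquad
s_t=\log\frac{f_{\hat\theta_t}(x_t)}{f_{\theta_0}(x_t)}
     +\KL(\theta_0,\hat\theta_t)-v,\qquad
v=-\frac{\log(1-\delta^2/w)}{\delta}.
\]
For a threshold $b>0$, let $\tau=\inf\{t:S_t>b\}$. The alarm is raised after
$T=\tau+w$ observations. The ARL is $\gamma=\E_0T$ and the EDD is $\E_1T$. Put
\[
J=\KL(\theta_1,\theta_0)+\KL(\theta_0,\theta_1),\qquad
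\Delta=\frac{\log\gamma}{\delta J+\log(1-\delta^2/w)}
      =\frac{\log\gamma}{\delta(J-v)} .
\]

Limits are taken as $w\to\infty$, with $b$ and $\delta$ allowed to depend on
$w$. Then $\gamma>w$ also tends to infinity. We assume throughout that
$\limsup v<J$, so that the post-change drift stays positive. This covers every
fixed $\delta$, for which $v\sim\delta/w$. It also covers the choice
$\delta^*=(J^{-2}+w)^{1/2}-J^{-1}$ recommended in \cite{adx}, for which
$v\sim(\log w)/(2\sqrt w)$. The letters $c,C$ denote positive constants that do
not depend on $w$.

Theorem 5.1 of \cite{adx} asserts that
\begin{equation}\label{eq:printed}
\E_1T=\frac{\log\gamma+o(1)}{\delta J+\log(1-\delta^2/w)}+w .
\end{equation}
This implies the first-order form used in \cite{subspace},
\begin{equation}\label{eq:strong}
\E_1T=(1+o(1))\,\Delta+w ,
\end{equation}
which in turn implies the asymptotic equivalence
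\begin{equation}\label{eq:ratio}
\E_1T=(1+o(1))\,(\Delta+w).
\end{equation}

\section{The DAS-CUSUM statistic}\label{sec:increment}

\subsection{The increment as an inner product}

The procedure is invariant under affine changes of the data, so take
$\theta_0=(0,1)$. Define
\[
\phi(x)=\Big(x,\ \frac{x^2-1}{\sqrt2}\Big),\qquad
\eta(\theta)=\Big(\frac{\mu}{\sigma^2},\ \frac{1-\sigma^{-2}}{\sqrt2}\Big),\qquad
\eta_t=\eta(\hat\theta_t).
\]
Under $\P_0$, the vector $\phi(x_t)$ has mean zero and identity covariance. The
functions $\log(f_\theta/f_{\theta_0})+\KL(\theta_0,\theta)$ and
$\eta(\theta)\cdot\phi$ differ by a constant. Both have mean zero under $\P_0$,
so they are equal. Hence
\begin{equation}\label{eq:inner}
s_t=\eta_t\cdot\phi(x_t)-v,\qquad \E_1[\eta(\theta_1)\cdot\phi(x_t)]=J .
\end{equation}
The vector $\eta_t$ depends only on $x_{t+1},\ldots,x_{t+w}$. We need the
following estimates for it, in which $\|\cdot\|_p$ is the $L^p$ norm.

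\begin{lemma}\label{lem:window}
For i.i.d.\ data with a fixed parameter $\theta$, we have
$\|\eta_t-\eta(\theta)\|_4=O(w^{-1/2})$. Moreover $w\,\E_0|\eta_t|^2\to2$, and
$\P_0(|\eta_t|>u)\le Ce^{-cwu^2}$ for $0\le u\le1$.
\end{lemma}

\subsection{Partial sums and false alarms}

Write $W_n=s_1+\cdots+s_n$, so that $S_t=\max_{0\le k<t}(W_t-W_k)$. Cut the data
into blocks of length $n+w$. Each block determines $n$ increments, and if their
sum exceeds $b$, the alarm is raised by the end of that block. The blocks are
independent, so
\begin{equation}\label{eq:block}
\gamma\le\frac{n+w}{\P_0(W_n>b)}\qquad\text{for every }n\ge1 .
\end{equation}
In particular, $\gamma$ is finite.

\section{Theoretical results: EDD versus ARL}\label{sec:results}

The first theorem is the corrected statement. The second limits how far it can
be extended.

\begin{theorem}\label{thm:main}
\leavevmode
\begin{enumerate}
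\item[(a)] If $\log\gamma=o(w)$ and $\liminf\delta>0$, then \eqref{eq:ratio}
holds, and $\E_1T=w+O(\log\gamma)$.
\item[(b)] If $\log\gamma=o(w)$, $\delta\to0$, and
$\log(w/\delta)=o(\log\gamma)$, then $b\sim(\log\gamma)/\delta$ and
\eqref{eq:strong} holds.
\item[(c)] Suppose the threshold is set from a nominal level $\gamma'$ by the
rule $b=(\log\gamma')/\delta$ of \cite{adx}, and $b\to\infty$. Then
\eqref{eq:strong} holds with $\gamma'$ in place of $\gamma$, with no further
condition on $w$, $\delta$, or $\gamma'$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:converse}
If $wv+\log w=o(\log\gamma)$, then $\E_1T-w\ge(2-o(1))\,\delta\Delta$.
\end{theorem}

\begin{corollary}\label{cor:sharp}
For fixed $\delta>1/2$, both \eqref{eq:printed} and \eqref{eq:strong} fail
whenever $\log w=o(\log\gamma)$. An example, in which also $\log\gamma=o(w)$, is
$\delta=1$ and $b=\sqrt w$. For fixed $\delta>1/2$, and for $\delta=\delta^*$,
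the equivalence \eqref{eq:ratio} holds if and only if $\log\gamma=o(w)$.
\end{corollary}

\begin{remark}
In part (a) the term $w$ dominates, so that part does not confirm the
coefficient of $\log\gamma$. By Corollary \ref{cor:sharp}, no result covering all
fixed $\delta$ at the true ARL can do so. Part (b) confirms the coefficient for
small $\delta$, for instance when $\delta=1/\log w$ and $\log\gamma$ is of order
$\sqrt w$. Part (c) does not assert that the true ARL is $\gamma'$.
\end{remark}

\begin{remark}
With $\delta=\delta^*$ we have $\Delta\sim(\log\gamma)/(J\sqrt w)$. The window
minimizing $\Delta+w$ and the predicted delay are then both of order
$(\log\gamma)^{2/3}$. By Theorem \ref{thm:converse}, the actual delay with this
tuning is at least $(2-o(1))(\log\gamma)/J$.
\end{remark}

\subsection{Comparison to the original argument}

The argument in \cite{adx} evaluates a Gaussian integral, obtains a gamma limit
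law by the second-order delta method, and concludes that
$\E_0e^{\delta s_t}\to1$. In fact this expectation is infinite for every $w\ge2$
and $\delta>0$. To see this, let $0<u\le1$. The event
$\{|x_t|\le\frac12,\ m_tx_t\ge0,\ V_t\le u\}$ has probability at least
$c_wu^{(w-1)/2}$ for some $c_w>0$, because $x_t,m_t,V_t$ are independent and
$wV_t\sim\chi^2_{w-1}$. On this event \eqref{eq:inner} gives
$s_t\ge\frac38(u^{-1}-1)-v$. Now let $u\to0$. A second gap is that the CUSUM
formulas applied in \cite{adx} require independent increments.

The proof below uses instead that, before the change, the increments are
uncorrelated with variance about $2/w$. A Brownian motion with this variance and
drift $-v$ crosses level $b$ with probability $e^{-wvb}\approx e^{-\delta b}$.
Lemma \ref{lem:mgf} justifies this exponent for small $\delta$.

\subsection{Proof of Theorem \ref{thm:main}}

We use one lemma for the post-change law and one for the pre-change law.

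\begin{lemma}\label{lem:delay}
We have $\E_1\tau=O(1+b)$. If $b\to\infty$, then $\E_1\tau\sim b/(J-v)$.
\end{lemma}

\begin{lemma}\label{lem:mgf}
Let $\bar\eta_t=\eta_t\mathbf 1\{|\eta_t|\le1\}$ and
$Y_n=\sum_{t=1}^n\bar\eta_t\cdot\phi(x_t)$. As $\lambda\to0$ and $w\to\infty$ at
any relative rate, and uniformly in $n\ge1$,
\[
\log\E_0e^{\lambda Y_n}=(1+o(1))\,n\lambda^2/w .
\]
\end{lemma}

Part (c) is Lemma \ref{lem:delay} with $b=(\log\gamma')/\delta$. For the other
parts, assume $\log\gamma=o(w)$. We must relate $b$ to $\gamma$.

\subsubsection*{Upper bound on the threshold}

Fix $\eps\in(0,1)$. Lemma \ref{lem:mgf} gives $\lambda_\eps>0$ such that
$\log\E_0e^{\lambda Y_n}\le(1+\eps)n\lambda^2/w$ for $0<\lambda\le\lambda_\eps$,
all $n$, and all large $w$. Take $\lambda=\min\{\lambda_\eps,\delta/(1+2\eps)\}$.
Since $v\ge\delta/w\ge(1+2\eps)\lambda/w$, Markov's inequality gives
\[
\sum_{n\ge1}\P_0(Y_n>b+nv)\le\sum_{n\ge1}e^{-\lambda b-\eps n\lambda^2/w}
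\le\frac{w\,e^{-\lambda b}}{\eps\lambda^2}.
\]
Let $N=\lceil2\gamma\rceil$. If $\tau\le N$, then either $|\eta_t|>1$ for some
$t\le N$, or a run of truncated increments $\bar\eta_t\cdot\phi(x_t)-v$ that
starts by time $N$ has sum above $b$. By Markov's inequality and stationarity,
\[
\frac12\le\P_0(\tau\le N)\le CNe^{-cw}+\frac{Nw\,e^{-\lambda b}}{\eps\lambda^2}.
\]
The term $CNe^{-cw}$ tends to zero, so
\begin{equation}\label{eq:upper}
\lambda b\le\log\gamma+\log(w/\lambda^2)+O(1).
\end{equation}

In part (a), $\lambda$ is bounded away from zero and $w<\gamma$, so
$b=O(\log\gamma)$. By Lemma \ref{lem:delay}, $\E_1\tau=O(\log\gamma)=o(w)$. Also
$\Delta=O(\log\gamma)=o(w)$. This proves (a).

In part (b), eventually $\lambda=\delta/(1+2\eps)$. As $\eps$ is arbitrary,
\eqref{eq:upper} gives $\delta b\le(1+o(1))\log\gamma$.

\subsubsection*{Lower bound on the threshold in part (b)}

We use the following case of the G\"artner--Ellis theorem
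\cite[Theorem 2.3.6]{dz}. If $L\to\infty$ and random variables $X=X_L$ satisfy
$L^{-1}\log\E e^{uX}\to u^2$ for every real $u$, then
$L^{-1}\log\P(X>zL)\to-z^2/4$ for every $z>0$.

Suppose that $\delta b\le L:=(1-\eps)\log\gamma$ along a subsequence, and take
$n=\lceil wL/\delta^2\rceil$. Then $\log(n+w)=o(\log\gamma)$. By Lemma
\ref{lem:mgf}, the theorem applies to $X=\delta Y_n$. Since $v\sim\delta/w$, we
have $\delta(b+nv)\le(2+o(1))L$. Letting $z\downarrow2$, we obtain
\[
\P_0(W_n>b)\ge\P_0(Y_n>b+nv)-Cne^{-cw}\ge e^{-(1+o(1))L},
\]
where the subtracted term is negligible because $L+\log n=o(w)$. Now
\eqref{eq:block} gives $\gamma\le\gamma^{1-\eps+o(1)}$, a contradiction. Hence
$b\sim(\log\gamma)/\delta\to\infty$, and Lemma \ref{lem:delay} proves (b). \qed

\subsection{Proofs of Theorem \ref{thm:converse} and Corollary \ref{cor:sharp}}

A shift of the mean by $\mu$ raises the statistic by about $\mu^2$ per sample
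and costs $\mu^2/2$ per sample in KL divergence. We show that this caps the
exponent of the ARL in $b$ at $1/2$.

Fix an integer $K\ge1$, let $n=Kw$, and define $\mu>0$ by
$n\mu^2=(1+1/K)(b+nv+\log w)$. Note that $n\mu^2\to\infty$. Draw the data from
$\P_0$ and add $\mu$ to each observation. This leaves $V_t$ unchanged, so by
\eqref{eq:inner} the sum $W_n+nv$ becomes
\[
\sum_{t=1}^n\eta_t\cdot\phi(x_t)
+\mu\sum_{t=1}^n\Big(x_t+\frac{m_t}{V_t}\Big)
+\frac{\mu^2}{2}\sum_{t=1}^n\Big(1+\frac1{V_t}\Big),
\]
written in terms of the unshifted data. The terms of the first sum are
uncorrelated, because each has mean zero given the later observations. By Lemma
\ref{lem:window}, they have variance $O(1/w)$, and both $m_t/V_t$ and $1-1/V_t$
have $L^1$ norm $O(w^{-1/2})$. The display therefore equals
\[
O_P(1)+O_P(\mu\sqrt n)+(1+o_P(1))\,n\mu^2=(1+o_P(1))\,n\mu^2 .
\]
Thus the event $A=\{W_n>b\}$ satisfies $Q(A)\to1$, where $Q$ is the shifted law
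of the first $n+w$ observations. The data-processing inequality for the
indicator of $A$ gives
\[
Q(A)\log\frac1{\P_0(A)}-\log2\le\KL(Q,\P_0)=\frac{(n+w)\mu^2}{2}.
\]
Combining this with \eqref{eq:block},
\begin{equation}\label{eq:cap}
\log\gamma\le\log(n+w)+\Big(\frac12+o(1)\Big)\Big(1+\frac1K\Big)^2
(b+Kwv+\log w).
\end{equation}
If $wv+\log w=o(\log\gamma)$, then $b\ge(2-o(1))\log\gamma$, since $K$ is
arbitrary. Lemma \ref{lem:delay} now proves Theorem \ref{thm:converse}.

For fixed $\delta$ we have $wv\to\delta$, which gives the first claim of the
corollary. If $\delta=1$ and $b=\sqrt w$, then \eqref{eq:cap} gives
$\log\gamma=O(\sqrt w)$, and \eqref{eq:upper} then gives
$\log\gamma\ge c\sqrt w$. This verifies the example.

In the last claim, sufficiency is Theorem \ref{thm:main}(a). For necessity,
suppose $\log\gamma\ge cw$ along a subsequence. Since $v\to0$, Theorem
\ref{thm:converse} applies there and gives
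\[
\E_1T-(\Delta+w)\ge\big(2-1/\delta-o(1)\big)\frac{\log\gamma}{J}.
\]
As $\Delta+w=O(\log\gamma)$ on the subsequence, \eqref{eq:ratio} fails. \qed

\section{Conclusion}

At a given large threshold, the delay of DAS-CUSUM depends on the change, to
first order, only through the symmetric divergence $J$. This is the property the
procedure was designed to have. What fails in general is the calibration
$b\sim(\log\gamma)/\delta$, which we have proved for small $\delta$ and disproved
for fixed $\delta>1/2$. We have not determined the exact coefficient of
$\log\gamma$ for fixed $\delta$, nor settled \eqref{eq:strong} for fixed
$\delta\le1/2$.

\section*{Appendix}

\subsection*{A: Proof of Lemma \ref{lem:window}}

The variables $m_t\sim\mathcal N(\mu,\sigma^2/w)$ and
$U=\sigma^2/V_t\sim w/\chi^2_{w-1}$ are independent, and
\[
\sigma^2\big(\eta_t-\eta(\theta)\big)
=\Big((m_t-\mu)U+\mu(U-1),\ \frac{1-U}{\sqrt2}\Big).
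\]
The standard chi-square moments give $\|U^{-1}-1\|_8=O(w^{-1/2})$ and
$\E U^k=\prod_{j=1}^kw/(w-1-2j)$ for $w>2k+1$. Hence
$\|U-1\|_4\le\|U\|_8\|U^{-1}-1\|_8=O(w^{-1/2})$, which proves the first claim.
The same formula gives
\[
w\,\E_0|\eta_t|^2=\E U^2+\frac w2\,\E(U-1)^2
=\frac{w^2+w(w+15/2)}{(w-3)(w-5)}\to2 .
\]
Finally, for $u\le1$, the event $|\eta_t|>u$ requires $|m_t|>u/4$ or
$|V_t-1|>u/4$. Under $\P_0$, each has probability at most $Ce^{-cwu^2}$ by the
normal and chi-square Chernoff bounds. \qed

\subsection*{B: Proof of Lemma \ref{lem:delay}}

\subsubsection*{A fourth moment bound}

Work under $\P_1$, and write $s_t=\eta(\theta_1)\cdot\phi(x_t)-v+r_t$ with
$r_t=(\eta_t-\eta(\theta_1))\cdot\phi(x_t)$. Independence and Lemma
\ref{lem:window} give $\|r_t\|_4=O(w^{-1/2})$. By \eqref{eq:inner}, the drift
$d=\E_1s_t$ therefore satisfies $d\sim J-v$.

Expanding the fourth power shows that a sum of $k$ independent copies of a
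centered variable $\xi$ has $L^4$ norm at most $2\sqrt k\,\|\xi\|_4$. Apply this,
after centering, to the terms $\eta(\theta_1)\cdot\phi(x_t)$, and to the $r_t$
within each residue class modulo $w+1$. The class sizes $n_j$ satisfy
$\sum_j\sqrt{n_j}\le\sqrt{(w+1)n}$, so
\begin{equation}\label{eq:fourth}
\E_1(W_n-nd)^4\le Cn^2\qquad\text{for all }n\ge1\text{ and all large }w.
\end{equation}

\subsubsection*{Bounding the delay}

Fix $\eps\in(0,1)$. If $(1-\eps)nd\ge b$, then \eqref{eq:fourth} gives
$\P_1(\tau>n)\le\P_1(W_n\le b)\le C\eps^{-4}n^{-2}$. Summing over $n$,
\[
\E_1\tau\le\frac{b}{(1-\eps)d}+1+C\eps^{-4}.
\]
Now let $b\to\infty$ and $N=\lfloor(1-\eps)b/d\rfloor$. If
$|W_k-kd|\le\eps b/2$ for all $k\le N$, then $S_t\le Nd+\eps b\le b$ for all
$t\le N$. A union bound and \eqref{eq:fourth} give
$\P_1(\tau\le N)\le CN^3/(\eps b)^4\to0$. Hence
$\E_1\tau\ge(1-\eps-o(1))\,b/d$. Since $\eps$ is arbitrary, the lemma follows.
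\qed

\subsection*{C: Proof of Lemma \ref{lem:mgf}}

Let $\psi(h)=\log\E_0e^{h\cdot\phi(x_1)}$. This is finite near $h=0$, and
$\psi(h)\sim|h|^2/2$ as $h\to0$ because $\phi(x_1)$ is centered with identity
covariance. Put $\Psi(\lambda)=\sum_{t=1}^n\psi(\lambda\bar\eta_t)$. Since
$\bar\eta_t$ depends only on observations after time $t$, integrating out
$x_1,x_2,\ldots,x_n$ in this order gives
\begin{equation}\label{eq:one}
\E_0e^{\lambda Y_n-\Psi(\lambda)}=1 .
\end{equation}

\subsubsection*{Estimating $\Psi$}

Let $R=w|\bar\eta_1|^2$. By Lemma \ref{lem:window}, $\P_0(R>z)\le Ce^{-cz}$ for
all $z\ge0$. Also $\E_0R\to2$, because truncation removes at most
$w\,\E_0|\eta_1|^4=O(1/w)$. Since $|\bar\eta_1|\le1$, the variable
$Z=w\psi(\lambda\bar\eta_1)$ equals $(1+o(1))\lambda^2R/2$ uniformly in the data.
Thus, for each fixed real $a$,
\[
\E_0e^{aZ}=1+a\,\E_0Z+O(\lambda^4)=e^{(a+o(1))\lambda^2}.
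\]
The $\bar\eta_t$ within a residue class modulo $w$ are independent. Writing
$q=n\lambda^2/w$, H\"older's inequality over the $w$ classes gives
\begin{equation}\label{eq:Psi}
\E_0e^{a\Psi(\lambda)}\le\big(\E_0e^{aZ}\big)^{n/w}=e^{(a+o(1))q},
\end{equation}
where the $o(1)$ does not depend on $n$.

\subsubsection*{Removing $\Psi$}

Use \eqref{eq:one} and \eqref{eq:Psi} with $p\lambda$ in place of $\lambda$. For
fixed $p>1$, H\"older's inequality gives
\[
\E_0e^{\lambda Y_n}
\le\big(\E_0e^{p\lambda Y_n-\Psi(p\lambda)}\big)^{1/p}
   \big(\E_0e^{\Psi(p\lambda)/(p-1)}\big)^{1-1/p}
\le e^{(p+o(1))q}.
\]
For fixed $0<p<1$, it gives
\[
1=\E_0e^{p\lambda Y_n-\Psi(p\lambda)}
\le\big(\E_0e^{\lambda Y_n}\big)^{p}
   \big(\E_0e^{-\Psi(p\lambda)/(1-p)}\big)^{1-p}
\le\big(\E_0e^{\lambda Y_n}\big)^{p}\,e^{-(p^2+o(1))q},
\]
so that $\E_0e^{\lambda Y_n}\ge e^{(p+o(1))q}$. Let $p\to1$ in both bounds. \qed

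\end{document}
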